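# Sharp Rates for Edges in a Fixed Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one orthonormal basis can represent images with edges. Curvelets approximate piecewise $C^2$ images with squared $N$-term error $N^{-2}(\log N)^3$, but they are redundant and gain nothing in the exponent from smoother edges. We prove that the redundancy can be removed and that the saturation cannot. For piecewise $C^\gamma$ images with $\gamma>1$, the best rate of an orthonormal basis of $L^2([0,1]^2)$ is $N^{-\min\{\gamma,2\}}$, up to a logarithmic factor. For smooth edges in dimension $d$, it is exactly $N^{-2/(d-1)}$. The lower bound holds for the coefficients of every frame, already on indicators of balls, and follows from the Strichartz inequality. Our rates also bound the effective span dimension when the ordering of a basis is a free variable. As a consequence, a kernel that learns only its eigenvalues can attain the minimax exponent for edges if and only if $\gamma\le2$.

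## 1 Introduction

The standard model of an image with edges is a function that is $C^\gamma$ on both sides of a $C^\gamma$ curve. With $N$ terms, wavelets give squared error of order $N^{-1}$. Methods that adapt their atoms to the image reach $N^{-\gamma}$ (Le Pennec and Mallat, 2005). Candès and Donoho (2004) showed that for $\gamma=2$ a fixed system, the curvelet tight frame, does nearly as well as these adaptive methods.

Their theorem leaves two long-standing questions; see Mallat and Peyré (2007) and Schäfer (2016) for discussion.

* Can an *orthonormal basis* attain the curvelet rate?
* Can *any* fixed basis or frame improve on the exponent $2$ when the edge is smoother than $C^2$?

To our knowledge, both have remained open. The fixed systems known to reach the exponent $2$ are redundant. The known lower bound for arbitrary bases is $N^{-\gamma}$, and saturation has been proved only for systems with a prescribed scaling law.

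These questions are related to the **effective span dimension (ESD)** of Huang, Li, Li and Lin (2025). The ESD depends on a kernel only through its orthonormal eigenbasis and the ordering that the eigenvalues induce. When the eigenvalues are learned, the ordering is free. A basis should then be judged only by its sorted coefficients, and its elements need not have a location, a direction or a scale. Our construction relabels infinitely many coordinates to absorb the redundancy of a frame. Our lower bound assumes nothing about the shape of the atoms. We obtain the following results.

(i) We construct an orthonormal basis in which every function is as compressible as it is in the curvelet frame. This answers the first question positively.

(ii) We prove that the squared coefficient tails of indicators of balls are at least of order $N^{-2/(d-1)}$, on average, in every frame. This answers the second question negatively, for bases and for the decay of frame coefficients. An orthonormal basis attains the bound.

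(iii) We determine, up to logarithms, the best risk that eigenvalue learning can achieve for images with edges.

Appendix A compares these results with earlier work. Appendices B–E contain the proofs.

*Notations.* Let $d\ge2$ and $Q=[0,1]^d$. Functions are real, and functions on $Q$ are extended by zero. We use $\hat f(\xi)=\int f(y)e^{-iy\cdot\xi}dy$. For $x\in\ell^2$, let $x_1^*\ge x_2^*\ge\cdots$ be its sorted absolute values, and set

$$\|x\|_{(N)}^2=\sum_{i\le N}(x_i^*)^2,\qquad e_N(x)^2=\sum_{i>N}(x_i^*)^2 .$$

The unit vectors of $\ell^2$ are $\delta_i$. Constants in $\lesssim$ and $\asymp$ never depend on $N$ or on the noise level.

## 2 Background on Frames and Edges

A countable system $\Psi=(\psi_i)$ in a Hilbert space $H$ has analysis operator $T_\Psi f=(\langle f,\psi_i\rangle)_i$. We normalize so that $\|T_\Psi\|\le1$. The system is a *frame* with lower bound $A>0$ if $\|T_\Psi f\|^2\ge A\|f\|^2$ for all $f$. It is a *Parseval frame* if $A=1$. Restricting a frame of $L^2(\mathbb R^d)$ to $Q$ gives a frame of $L^2(Q)$ with the same bounds.

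Write $e_N(f,\Psi)=e_N(T_\Psi f)$. For an orthonormal basis, this is the best $N$-term approximation error.

**Image classes.** For $d=2$ and $\gamma>1$, the *cartoon class* $\mathcal E^\gamma$ consists of the functions $f=g_0+g_1\mathbf 1_\Omega$ with the following properties. The functions $g_0,g_1$ are supported in $Q$ and have $C^\gamma(\mathbb R^2)$ norm at most one. The set $\Omega\subset Q$ is star-shaped about some point, and its polar radius satisfies $1/8\le\rho\le1/2$ and $\|\rho\|_{C^\gamma}\le1$.

In every dimension we also use the $(d+1)$-parameter family

$$\mathcal B_d=\bigl\{\mathbf 1_{B(x,t)}:\ x\in[\tfrac38,\tfrac58]^d,\ t\in[\tfrac18,\tfrac14]\bigr\}.$$

For each $\gamma$, a fixed positive multiple of $\mathcal B_2$ lies in $\mathcal E^\gamma$.

**The known rate for frames.** For $1<\gamma\le2$, let $\Psi_\gamma$ be the Parseval frame of $\alpha$-curvelets with $\alpha=1/\gamma$. Its sorted coefficients are $O((N/\log N)^{-(\gamma+1)/2})$ uniformly over $\mathcal E^\gamma$. Hence

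$$\sup_{f\in\mathcal E^\gamma}e_N(f,\Psi_\gamma)^2\lesssim N^{-\gamma}(\log N)^{\gamma+1},\qquad N\ge2. \tag{1}$$

This is due to Candès and Donoho (2004) for $\gamma=2$ and to Grohs, Keiper, Kutyniok and Schäfer (2016) for the whole range.

## 3 Effective Span Dimension under the Best Ordering

Let a kernel have orthonormal eigenbasis $\Phi=(\phi_i)$, let $\pi$ list its eigenvalues in decreasing order, and put $\theta=T_\Phi f$. Huang et al. (2025) define the ESD at noise level $\sigma^2$ as the least $N\ge1$ with $\sum_{i>N}\theta_{\pi_i}^2\le N\sigma^2$. Minimizing over the eigenvalues gives a quantity attached to the basis alone.

**Definition 3.1.** The *best-order ESD* of $f$ in $\Phi$ is

$$D^\star(\sigma^2;f,\Phi)=\min\{N\ge1:\ e_N(f,\Phi)^2\le N\sigma^2\}.$$

In the white noise model we observe $z_i=\theta_i+\sigma\xi_i$, with independent standard normal $\xi_i$. An *eigenvalue-learning estimator* has the form

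$$\tilde f=\sum_i w_iz_i\phi_i,\qquad w_i\in[0,1], \tag{2}$$

where the weights are arbitrary measurable functions of all the data. This includes ridge, gradient flow and spectral cutoff with learned spectra, hard and soft thresholding, and the over-parameterized gradient flow of Li and Lin (2024).

**Proposition 3.2.** *With $D^\star=D^\star(\sigma^2;f,\Phi)$,*

$$(D^\star-1)\sigma^2\le\sum_i\min\{\theta_i^2,\sigma^2\}\le2D^\star\sigma^2 .$$

*Every estimator (2) satisfies $\mathbb E\|\tilde f-f\|^2\ge0.15\,(D^\star-1)\sigma^2$.*

The display is the oracle bound of Huang et al. (2025), applied to the best ordering. The proposition shows that the two questions of Section 1 also govern how far eigenvalue learning can go.

## 4 Optimal Rates for a Fixed Basis

Throughout, let $\bar\gamma=\min\{\gamma,2\}$.

**Theorem 4.1.** *Let $\gamma>1$. There are constants $c,C>0$, depending only on $\gamma$, such that the following hold.*

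1. *For every orthonormal basis $\Phi$ of $L^2([0,1]^2)$ and every $N\ge1$,*
$$\sup_{f\in\mathcal E^\gamma}e_N(f,\Phi)^2\ge cN^{-\bar\gamma}.$$
2. *There is an orthonormal basis $\Phi$ of $L^2([0,1]^2)$ such that, for every $N\ge2$,*
$$\sup_{f\in\mathcal E^\gamma}e_N(f,\Phi)^2\le CN^{-\bar\gamma}(\log N)^{\bar\gamma+1}.$$

Part 1 is classical for $\gamma\le2$. Part 1 for $\gamma>2$ and all of Part 2 follow from the two general theorems below.

### 4.1 Saturation of every frame

**Theorem 4.2.** *Let $\Psi$ be any system in $L^2(Q)$ with $\|T_\Psi\|\le1$, and let $N\ge1$.*

1. *Suppose $\Psi$ is a frame with lower bound $A$. If $f\in\mathcal B_d$ has uniformly distributed center and radius, then*
$$\mathbb E\,e_N(f,\Psi)^2\ge c(d,A)\,N^{-2/(d-1)}.$$
2. *Suppose $\mathsf E:\mathcal B_d\to\ell^2$ is $L$-Lipschitz for the $L^2$ distance, and each $\mathsf E(f)$ has at most $N$ nonzero entries. Then*
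$$\sup_{f\in\mathcal B_d}\Bigl\|f-\sum_i\mathsf E(f)_i\,\psi_i\Bigr\|^2\ge c(d,L)\,N^{-2/(d-1)}.$$

The system may depend on $N$, and no localization or smoothness is assumed. Part 1 also covers best $N$-term approximation in Riesz bases, by applying it to the dual basis. Part 2 shows that a sparse coder can pass the barrier only if the product of its Lipschitz constant and the norm of its synthesis operator is unbounded.

The obstruction is not metric entropy, since $\mathcal B_d$ has $\varepsilon$-entropy $O(\log(1/\varepsilon))$. The difference of two nearby concentric balls is a thin shell. The inner product of a fixed atom with this shell, as a function of center and radius, is essentially a solution of the wave equation. Waves disperse, so an atom cannot correlate strongly with many shells.

### 4.2 Removing redundancy

The Parseval frames that we can convert into bases are those satisfying the following condition.

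**Condition 4.3.** With $T=T_\Psi$:

(a) The sequences in $(TH)^\perp$ that belong to $\ell^p$ for every $p>0$ are dense in $(TH)^\perp$.

(b) There is an infinite orthonormal sequence $(\eta_k)$ in $H$ with $\sup_k\|T\eta_k\|_p<\infty$ for every $p>0$.

**Theorem 4.4.** *Let $\Psi$ be a Parseval frame of $H$ satisfying Condition 4.3. There is an orthonormal basis $\Phi$ of $H$ such that, for all $f\in H$, $0<p\le1$, $r>0$ and $N\ge1$,*

$$\|T_\Phi f\|_p\le C_p\|T_\Psi f\|_p,\qquad e_N(f,\Phi)\le C_rN^{-r}\max_{0\le k\le N}(k+1)^r e_k(f,\Psi).$$

Lemma C.2 verifies Condition 4.3 for curvelets restricted to $Q$. One basis therefore inherits the curvelet rates of all functions at once, including their logarithmic factors. For smooth edges there is no logarithm, and Theorem 4.2 is sharp in every dimension.

**Theorem 4.5.** *For every $d\ge2$ there is an orthonormal basis $\Phi$ of $L^2(Q)$ with the following property. If $f=g_0+g_1\mathbf 1_\Omega$, where $g_0,g_1\in C^\infty(\mathbb R^d)$ are supported in $Q$ and $\Omega$ is a bounded $C^\infty$ domain, then*

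$$e_N(f,\Phi)^2\le C_fN^{-2/(d-1)}\qquad\text{for all }N\ge1.$$

*The constant is uniform over $\mathcal B_d$.*

## 5 The Limits of Eigenvalue Learning

The minimax risk over $\mathcal E^\gamma$ has the exponent of $\sigma^{2\gamma/(\gamma+1)}$ (Korostelev and Tsybakov, 1993). Selecting a basis from the data attains it up to logarithms (Dossal, Le Pennec and Mallat, 2011). Let $\mathcal R^{\rm fix}_\gamma(\sigma)$ be the infimum of $\sup_{f\in\mathcal E^\gamma}\mathbb E\|\tilde f-f\|^2$ over all orthonormal bases and all estimators (2).

**Theorem 5.1.** *For $\gamma>1$ and all sufficiently small $\sigma$,*

$$\sigma^{2\bar\gamma/(\bar\gamma+1)}\ \lesssim\ \mathcal R^{\rm fix}_\gamma(\sigma)\ \lesssim\ \sigma^{2\bar\gamma/(\bar\gamma+1)}\log^2(1/\sigma).$$

*The upper bound is attained by soft thresholding in a basis that does not depend on $\sigma$.*

Take $\sigma^2=1/n$. For $\gamma\le2$, a suitable fixed eigenbasis is nearly minimax. For $\gamma>2$, eigenvalue learning cannot improve on $n^{-2/3}$, whatever eigenbasis and training rule it uses. To reach $n^{-\gamma/(\gamma+1)}$, a spectral method must learn its eigenfunctions.

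## 6 Discussion

The exponent $2$ found by Candès and Donoho is the limit of fixed representations, and an orthonormal basis reaches it.

Some questions remain. The bounds in Theorem 4.1 differ by the logarithmic factor inherited from (1). Our basis elements may mix distant scales, and we give no fast transform. In particular, we do not construct a basis whose elements are localized like individual curvelets. Finally, the basis in Theorem 4.1 depends on $\bar\gamma$, and we do not know whether one basis can be optimal for two different values of $\bar\gamma$.

## References

Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57.

Chandrasekaran, V., Wakin, M. B., Baron, D. and Baraniuk, R. G. (2009). Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory* 55.

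Daubechies, I., Jaffard, S. and Journé, J.-L. (1991). A simple Wilson orthonormal basis with exponential decay. *SIAM J. Math. Anal.* 22.

Donoho, D. L. (2000). Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.* 31.

Donoho, D. L. (2001). Sparse components of images and optimal atomic decompositions. *Constr. Approx.* 17.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Dossal, C., Le Pennec, E. and Mallat, S. (2011). Bandlet image estimation with model selection. *Signal Processing* 91.

Grohs, P., Keiper, S., Kutyniok, G. and Schäfer, M. (2016). Cartoon approximation with $\alpha$-curvelets. *J. Fourier Anal. Appl.* 22.

Grohs, P. and Kutyniok, G. (2014). Parabolic molecules. *Found. Comput. Math.* 14.

Guo, K. and Labate, D. (2007). Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.* 39.

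Han, D. and Larson, D. R. (2000). Frames, bases and group representations. *Mem. Amer. Math. Soc.* 147.

Huang, D., Li, Z., Li, Y. and Lin, Q. (2025). Alignment-sensitive minimax rates for spectral algorithms with learned kernels. arXiv:2509.20294.

Kashin, B. S. (1985). Approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov.* 172.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer.

Kutyniok, G. and Lim, W.-Q. (2011). Compactly supported shearlets are optimally sparse. *J. Approx. Theory* 163.

Le Pennec, E. and Mallat, S. (2005). Bandelet image approximation and compression. *Multiscale Model. Simul.* 4.

Li, Y. and Lin, Q. (2024). Improving adaptivity via over-parameterization in sequence models. *NeurIPS*.

Mallat, S. and Peyré, G. (2007). A review of bandlet methods for geometrical image representation. *Numer. Algorithms* 44.

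Olevskii, A. M. (1975). *Fourier Series with Respect to General Orthogonal Systems.* Springer.

Pełczyński, A. (1960). Projections in certain Banach spaces. *Studia Math.* 19.

Schäfer, M. (2016). The role of $\alpha$-scaling for cartoon approximation. arXiv preprint.

Seeger, A., Sogge, C. D. and Stein, E. M. (1991). Regularity properties of Fourier integral operators. *Ann. of Math.* 134.

Smith, H. F. (1998). A parametrix construction for wave equations with $C^{1,1}$ coefficients. *Ann. Inst. Fourier* 48.

Stein, E. M. (1993). *Harmonic Analysis.* Princeton University Press.

Strichartz, R. S. (1977). Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Math. J.* 44.

## Appendix A Related Work

### A.1 Fixed systems for edges

Shearlets attain the curvelet rate (Guo and Labate, 2007; Kutyniok and Lim, 2011). Grohs and Kutyniok (2014) transfer the rate between systems of parabolic molecules by showing that the change of coordinates is bounded on $\ell^p$. We use the same notion of transfer, but our target basis is not required to consist of molecules. Orthonormal ridgelets (Donoho, 2000) are designed for straight singularities. Wilson bases (Daubechies, Jaffard and Journé, 1991) are an earlier case in which a redundant system is replaced by an orthonormal basis with the same sparsity, by a construction specific to Gabor systems.

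### A.2 Lower bounds

The hypercube method of Kashin (1985) and Donoho (2001) applies to every basis and gives the exponent $\gamma$. Schäfer (2016) proved that thresholding in $\alpha$-curvelet frames cannot improve on $N^{-1/\max\{\alpha,1-\alpha\}}$, however smooth the edge, and extended his results to other $\alpha$-scaled systems. This is the closest predecessor of Theorem 4.2, which removes all structural assumptions.

Bandlets and surflets (Le Pennec and Mallat, 2005; Chandrasekaran et al., 2009) exceed the exponent $2$ by searching highly redundant dictionaries. Some stability hypothesis, as in Theorem 4.2(2), is therefore necessary.

### A.3 Sources of the techniques

In Definition 3.1, the separation of a basis from its ordering and the crossing index are taken from Huang et al. (2025). The sum in Proposition 3.2 is the ideal risk of Donoho and Johnstone (1994).

Naimark's theorem dilates a Parseval frame to an orthonormal basis of a larger space (see Han and Larson, 2000). We fit that larger space inside the original one by an infinite shift, in the spirit of the decomposition method of Pełczyński (1960). Using a Haar matrix to spread one bad vector over many good ones goes back to Olevskii (1975). The frame in Appendix D comes from the second dyadic decomposition (Seeger, Sogge and Stein, 1991; Smith, 1998), and the estimates there are of a standard type.

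## Appendix B Proof of Theorem 4.2

We use two classical facts. The first is the inequality of Strichartz (1977): for $d\ge2$ and $q=2(d+1)/(d-1)$,

$$\Bigl\|\int e^{i(x\cdot\xi\pm t|\xi|)}g(\xi)\,d\xi\Bigr\|_{L^q_{x,t}(\mathbb R^{d+1})}^2\le C_d\int|\xi|\,|g(\xi)|^2d\xi. \tag{3}$$

The second is the Bessel asymptotics for balls and spheres (Stein, 1993, Chapter VIII). Let $b_t$ be the Fourier transform of $\mathbf 1_{B(0,t)}$. Uniformly in $t\in[1/8,1/4]$,

$$b_t(\xi)=c_d\,t^{\frac{d-1}2}|\xi|^{-\frac{d+1}2}\cos\bigl(t|\xi|-\tfrac{(d+1)\pi}4\bigr)+O\bigl(|\xi|^{-\frac{d+3}2}\bigr)\quad(|\xi|\ge1), \tag{4}$$

$$|\partial_tb_t(\xi)|\lesssim|\xi|^{-\frac{d-1}2}\quad(\xi\ne0). \tag{5}$$

Let $(x,t)$ be uniform on $[3/8,5/8]^d\times[1/8,3/16]$. For $0<h\le1/16$, define

$$f=\mathbf 1_{B(x,t)},\qquad f'=\mathbf 1_{B(x,t+h)},\qquad s=f'-f .$$

Then $f,f'\in\mathcal B_d$, and $\|s\|^2\ge\kappa h$ for some $\kappa=\kappa(d)>0$.

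**Lemma B.1 (Shells are spread out in every system).** *For each $\delta>0$ there is $c_\delta\in(0,1/16]$, depending only on $d$ and $\delta$, with the following property. If $\|T_\Psi\|\le1$, $k\ge1$ and $h\le c_\delta k^{-2/(d-1)}$, then*

$$\mathbb E\|T_\Psi s\|_{(k)}^2\le\delta h .$$

*Proof.* Write $T=T_\Psi$. Since the atoms are supported in $Q$, the operator $T$ is also a contraction on $L^2(\mathbb R^d)$. Fix $K\ge2$, assume $Kh\le1$, and put $R=\{\xi:(Kh)^{-1}\le|\xi|\le K/h\}$.

**Step 1: replace the shell by a wave.** Define $w$ by

$$\hat w(\xi)=t^{\frac{d-1}2}e^{-ix\cdot\xi}\sum_\pm e^{\pm it|\xi|}m_\pm(\xi),$$

$$m_\pm(\xi)=\tfrac{c_d}2\,e^{\mp i(d+1)\pi/4}\bigl(e^{\pm ih|\xi|}-1\bigr)|\xi|^{-\frac{d+1}2}\mathbf 1_R(\xi).$$

The functions $m_\pm$ do not depend on $(x,t)$. We compare $\hat s$ with $\hat w$ in three regions.

* For $|\xi|<(Kh)^{-1}$, (5) gives $|\hat s|\lesssim h|\xi|^{-(d-1)/2}$.
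* For $|\xi|>K/h$, (4) gives $|\hat s|\lesssim|\xi|^{-(d+1)/2}$.
* On $R$, (4) gives $|\hat s-\hat w|\lesssim h|\xi|^{-(d+1)/2}+|\xi|^{-(d+3)/2}$.

Integrating the squares yields

$$\|s-w\|^2\le C\bigl(h/K+K^3h^3\bigr). \tag{6}$$

**Step 2: moments of one coefficient.** Let $a_i=(\mathbb E|\langle w,\psi_i\rangle|^q)^{2/q}$. By Plancherel's theorem,

$$\langle w,\psi_i\rangle=(2\pi)^{-d}\,t^{\frac{d-1}2}\sum_\pm\int e^{i(-x\cdot\xi\pm t|\xi|)}m_\pm(\xi)\overline{\hat\psi_i(\xi)}\,d\xi .$$

The density of $(x,t)$ is bounded, so (3) gives

$$a_i\le C\int_R|\xi|^{-d}|\hat\psi_i(\xi)|^2d\xi .$$

Since $\|T\|\le1$, we have $\|\psi_i\|\le1$. For each $\xi$ we also have

$$\sum_i|\hat\psi_i(\xi)|^2=\|T(\mathbf 1_Q\cos(\xi\cdot{}))\|^2+\|T(\mathbf 1_Q\sin(\xi\cdot{}))\|^2\le1 .$$

These two bounds imply, respectively,

$$\sup_ia_i\le C(Kh)^d,\qquad\sum_ia_i\le C\log K. \tag{7}$$

**Step 3: the $k$ largest coefficients.** Note that $1-2/q=2/(d+1)$. By Hölder's inequality, Jensen's inequality and (7),

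$$\mathbb E\|Tw\|_{(k)}^2\le k^{1-\frac2q}\Bigl(\sum_ia_i^{q/2}\Bigr)^{\frac2q}\le\bigl(k\sup_ia_i\bigr)^{1-\frac2q}\Bigl(\sum_ia_i\Bigr)^{\frac2q}\le C_K(kh^d)^{\frac2{d+1}} .$$

Since $\|Ts\|_{(k)}\le\|Tw\|_{(k)}+\|s-w\|$, combining this with (6) gives

$$h^{-1}\,\mathbb E\|Ts\|_{(k)}^2\le C/K+CK^3h^2+C_K\bigl(kh^{\frac{d-1}2}\bigr)^{\frac2{d+1}} .$$

Choose $K$ so that the first term is at most $\delta/2$. Then choose $c_\delta\le\min\{1/K,1/16\}$ so that the other two terms sum to at most $\delta/2$. ∎

*Proof of Theorem 4.2.* In both parts, take $k=2N$ and $h=c_\delta(2N)^{-2/(d-1)}$.

For Part 1, let $\delta=A\kappa/2$. Lemma B.1 gives

$$\mathbb E\,e_{2N}(Ts)^2=\mathbb E\|Ts\|^2-\mathbb E\|Ts\|_{(2N)}^2\ge A\kappa h/2 .$$

Moreover, $e_{2N}(Ts)^2\le2e_N(Tf)^2+2e_N(Tf')^2$. The laws of $f$ and $f'$ each have density at most $2$ with respect to the uniform law on $\mathcal B_d$. The uniform average of $e_N^2$ is therefore at least $A\kappa h/16$.

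For Part 2, let $\delta=\kappa/(4L^2)$, and fix $(x,t)$ with $\|Ts\|_{(2N)}^2\le\delta h$. Let $\varepsilon$ be the supremum of the reconstruction error over $\mathcal B_d$, and put $u=\mathsf E(f')-\mathsf E(f)$. This vector has at most $2N$ nonzero entries. It satisfies $\|u\|\le L\|s\|$ and $\|s-T^*u\|\le2\varepsilon$. Hence

$$\|s\|^2=\langle s,s-T^*u\rangle+\langle Ts,u\rangle\le2\varepsilon\|s\|+L\|s\|\sqrt{\delta h}\le2\varepsilon\|s\|+\tfrac12\|s\|^2 .$$

Thus $\varepsilon^2\ge\kappa h/16$. ∎

## Appendix C Proofs for the Orthonormal Basis

We use Stechkin's inequality: $e_N(x)\le N^{1/2-1/p}\|x\|_p$ for $0<p\le2$. For $p\le1$, the functional $\|\cdot\|_p^p$ is subadditive.

### C.1 Proof of Theorem 4.4

The operator $T=T_\Psi$ is an isometry into $\ell^2$. We modify it on a subspace to obtain a unitary operator $U:H\to\ell^2$. The vectors $\phi_i=U^*\delta_i$ then form an orthonormal basis with $T_\Phi=U$. If $T$ is already onto, take $U=T$ and $W=I$ in Step 4.

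**Step 1: thin out the spare vectors.** Since $\eta_k\to0$ weakly, we can choose a subsequence inductively so that the finite sets

$$E_k=\{i:|\langle\eta_k,\psi_i\rangle|>2^{-k}\}$$

are pairwise disjoint, where $k$ now indexes the subsequence. For every $p>0$, it follows that

$$\sup_i\sum_k|\langle\eta_k,\psi_i\rangle|^p\le1+\sum_k2^{-kp}<\infty. \tag{8}$$

Let $S$ be the closed span of these $\eta_k$.

**Step 2: absorb the missing directions.** By Condition 4.3(a) and Gram–Schmidt, $(TH)^\perp$ has a finite or countable orthonormal basis $v_1,v_2,\dots$ whose elements lie in every $\ell^p$. Split $(\eta_k)$ into infinite sequences $(\eta_{n,m})_{m\ge1}$, one for each $v_n$. Choose $M_n=2^{r_n}\ge\max\{2,\|v_n\|_{1/n}^2\}$.

Let $\mathsf H^{(n)}$ be the orthogonal Haar matrix of size $M_n$. Index its rows by $0,\dots,M_n-1$, with row $0$ constant, and its columns by $1,\dots,M_n$. Each column has the entry $M_n^{-1/2}$ in row $0$. Its other nonzero entries have absolute values $2^{-1/2},2^{-1},\dots,2^{-r_n/2}$.

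Set $U=T$ on $S^\perp$, and define

$$U\eta_{n,m}=\begin{cases}M_n^{-1/2}v_n+\sum_{l=1}^{M_n-1}\mathsf H^{(n)}_{lm}\,T\eta_{n,l},&m\le M_n,\\[1mm] T\eta_{n,m-1},&m>M_n.\end{cases}$$

For each $n$, these vectors form an orthonormal basis of the closed span of $v_n,T\eta_{n,1},T\eta_{n,2},\dots$. Thus $U$ maps $S$ unitarily onto $TS\oplus(TH)^\perp$. It maps $S^\perp$ unitarily onto $T(S^\perp)$. Hence $U$ is unitary from $H$ onto $\ell^2$.

**Step 3: the change of coordinates is sparse.** Fix $p\le1$. Then

$$\|U\eta_{n,m}\|_p^p\le M_n^{-p/2}\|v_n\|_p^p+\Bigl(\sum_{l\ge0}2^{-lp/2}\Bigr)\sup_k\|T\eta_k\|_p^p .$$

The first term is finite for every $n$ and at most one for $n\ge1/p$. By Condition 4.3(b),

$$\sup_k\|(U-T)\eta_k\|_p<\infty. \tag{9}$$

Let $P_S$ be the orthogonal projection onto $S$, and put $W=I+(U-T)P_ST^*$. Then $WT=U$ and $\|W\|_{\ell^2\to\ell^2}\le3$. The columns of $W$ are

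$$W\delta_i=\delta_i+\sum_k\langle\psi_i,\eta_k\rangle(U-T)\eta_k .$$

By (8) and (9), $\sup_i\|W\delta_i\|_p<\infty$. Subadditivity shows that $W$ is bounded on $\ell^p$, which is the first claim.

**Step 4: compare the tails.** Put $x=Tf$ and $L=\max_{0\le k\le N}(k+1)^re_k(x)$. For $1\le k\le N$,

$$x_k^*\le\sqrt{2/k}\;e_{\lfloor k/2\rfloor}(x)\lesssim Lk^{-r-1/2}.$$

Let $x'$ keep the $N$ largest entries of $x$, and take $p=1/(2r+1)$. Then $\|x'\|_p^p\lesssim L^p\sum_{k\le N}k^{-1/2}$, so $\|x'\|_p\lesssim LN^{r+1/2}$. Stechkin's inequality gives

$$e_N(Wx)\le3\|x-x'\|_2+N^{1/2-1/p}\|Wx'\|_p\lesssim LN^{-r}.\qquad∎$$

### C.2 Verification of Condition 4.3

**Definition C.1.** A *wave packet frame* is a Parseval frame of $L^2(\mathbb R^d)$ of the form

$$\psi_{a,k}(y)=|\det A_a|^{1/2}\,G_a(A_ay-k),\qquad a\in\mathbb N,\ k\in\mathbb Z^d,$$

with scales $\lambda_a\ge1$ and frequency supports $\Sigma_a=\operatorname{supp}\hat\psi_{a,0}$ that satisfy the following.

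1. The functions $\hat G_a$ have a common compact support, their derivatives of each order are uniformly bounded, and $\|G_a\|\gtrsim1$.
2. We have $\|A_a\|\lesssim\lambda_a$ and $\|A_a^{-1}\|\lesssim\lambda_a^{-1/2}$. On $\Sigma_a$, we have $1+|\xi|\gtrsim\lambda_a$. The number of indices with $\lambda_a\le\lambda$ grows at most polynomially in $\lambda$.
3. Each $\Sigma_a$ meets boundedly many $\Sigma_b$, and $\|A_aA_b^{-1}\|\lesssim1$ when they meet.

The frames $\Psi_\gamma$ have this form by construction. Up to constants, $A_a$ is a rotation followed by $\operatorname{diag}(2^j,2^{j/\gamma})$. The window is smooth and even, and is adapted to a pair of wedges of length $2^j$ and width $2^{j/\gamma}$. A wedge meets only its neighbors in scale and angle.

**Lemma C.2.** *The restriction of a wave packet frame to $Q$ satisfies Condition 4.3 with $H=L^2(Q)$.*

*Proof.* Let $T_0$ be the analysis operator on $L^2(\mathbb R^d)$. For a Schwartz function $g$,

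$$\langle g,\psi_{a,k}\rangle=(2\pi)^{-d}|\det A_a|^{1/2}\int\hat g(A_a^\top\eta)\,\overline{\hat G_a(\eta)}\,e^{ik\cdot\eta}d\eta .$$

Integration by parts gives, for every integer $M$ and every $y_0\in\mathbb R^d$,

$$|\langle g(\cdot-y_0),\psi_{a,k}\rangle|\le C_M|\det A_a|^{1/2}\,\bigl\|\hat g(A_a^\top\cdot)\overline{\hat G_a}\bigr\|_{C^M}\,(1+|k-A_ay_0|)^{-M}. \tag{10}$$

By property 2, the $C^M$ norm is bounded by any prescribed negative power of $\lambda_a$ times a Schwartz seminorm of $g$. Hence $T_0$ maps the Schwartz space continuously into every $\ell^p$.

Next apply (10) with $g=\psi_{b,0}$ and $y_0=A_b^{-1}l$. By property 3, only boundedly many $a$ contribute, and for these the bound is $C_M(1+|k-A_ay_0|)^{-M}$. Therefore

$$\sup_{b,l}\|T_0\psi_{b,l}\|_p<\infty\qquad\text{for every }p>0. \tag{11}$$

For (a), decompose

$$(T_0L^2(Q))^\perp=(T_0L^2(\mathbb R^d))^\perp\oplus T_0L^2(\mathbb R^d\setminus Q).$$

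The first summand is the closed span of the vectors $(I-T_0T_0^*)\delta_i=\delta_i-T_0\psi_i$. The second is the closure of $T_0C_c^\infty(\mathbb R^d\setminus Q)$. All these generating vectors lie in every $\ell^p$.

For (b), choose cutoffs $\zeta_n\in C_c^\infty$ with disjoint supports in $Q$, where $\zeta_n=1$ near a point $y_n$. Fix $n$, and let $k_a$ be a lattice point nearest to $A_ay_n$. For large $\lambda_a$, on the support of $1-\zeta_n$ we have

$$|A_ay-k_a|\gtrsim\lambda_a^{1/2}|y-y_n|.$$

Each derivative of $\psi_{a,k_a}$ costs only a power of $\lambda_a$, and the $G_a$ are bounded in the Schwartz space. Thus $(1-\zeta_n)\psi_{a,k_a}\to0$ in that space as $\lambda_a\to\infty$.

We can therefore choose an atom $\psi$ with $\|T_0((1-\zeta_n)\psi)\|_{1/n}\le\|\psi\|/2$. In particular, $\|\zeta_n\psi\|\ge\|\psi\|/2\gtrsim1$. Put $\eta_n=\zeta_n\psi/\|\zeta_n\psi\|$. These functions are orthonormal in $L^2(Q)$. By (11), the norms $\|T_0\eta_n\|_p$ are uniformly bounded for $n\ge1/p$. The finitely many remaining $\eta_n$ are Schwartz functions. ∎

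## Appendix D Proofs of the Optimal Rates

### D.1 Proof of Theorem 4.1

**Upper bound.** Apply Theorem 4.4 and Lemma C.2 to the restriction of $\Psi_{\bar\gamma}$. Taking $r=\bar\gamma/2$ and using (1) proves Part 2.

**Lower bound.** For $\gamma\ge2$, apply Theorem 4.2(1) to the multiple of $\mathcal B_2$ contained in $\mathcal E^\gamma$.

For $\gamma<2$, we recall the hypercube argument. Divide the boundary of the disc of radius $1/8$ centered in $Q$ into $m=24N$ equal arcs. On each arc, either add or omit a congruent smooth outward bump of height $cm^{-\gamma}$. A fixed multiple of each resulting indicator lies in $\mathcal E^\gamma$.

The difference between a random choice and its complementary choice is $u=\sum_{l\le m}\epsilon_l\beta_l$. Here the $\epsilon_l$ are independent signs, and the $\beta_l$ have disjoint supports and a common squared norm $v\asymp m^{-\gamma-1}$. Bessel's inequality and Parseval's identity give

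$$\mathbb E\sum_i\langle u,\phi_i\rangle^4\le3\sum_i\Bigl(\sum_l\langle\beta_l,\phi_i\rangle^2\Bigr)^2\le3mv^2 .$$

Thus $\mathbb E\|T_\Phi u\|_{(2N)}^2\le\sqrt{6Nm}\,v=mv/2$, whereas $\|u\|^2=mv$. For some signs, $e_{2N}(u,\Phi)^2\ge mv/2$. One of the two images then has $e_N^2\ge mv/8\asymp N^{-\gamma}$. ∎

### D.2 Proof of Theorem 4.5

By Theorem 4.4 and Lemma C.2, it suffices to prove the rate for one wave packet frame.

**Step 1: the frame.** For dyadic $\lambda\ge4$, let $\nu$ range over a maximal $\lambda^{-1/2}$-separated subset of the unit sphere. Let $D_{\lambda,\nu}$ multiply the direction $\nu$ by $\lambda$ and its orthogonal complement by $\lambda^{1/2}$.

The second dyadic decomposition (Stein, 1993, Chapter IX, §4), symmetrized and normalized, provides smooth even windows $\chi_0$ and $\chi_{\lambda,\nu}$ whose squares sum to one. The window $\chi_0$ is supported in $|\xi|\le4$, and $\chi_{\lambda,\nu}$ is supported where

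$$\lambda/2\le|\xi|\le2\lambda,\qquad\min_\pm\bigl|\xi/|\xi|\pm\nu\bigr|\le2\lambda^{-1/2}.$$

The functions $\chi_{\lambda,\nu}\circ D_{\lambda,\nu}$ have uniformly bounded derivatives of each order, and their $L^2$ norms are bounded below.

Put $A_0=2I$, $A_{\lambda,\nu}=2D_{\lambda,\nu}$ and $\hat G_a=\chi_a\circ A_a$. Each $\hat G_a$ is supported in $[-\pi,\pi]^d$. Parseval's identity for Fourier series gives

$$\sum_k\langle f,\psi_{a,k}\rangle^2=(2\pi)^{-d}\int|\hat f|^2\chi_a^2 .$$

Summing over $a$ shows that the system is a Parseval frame. The support and derivative properties above give the conditions of Definition C.1. Let $T_0$ be its analysis operator.

**Step 2: a dyadic decomposition of the edge.** By a partition of unity, $f$ is the sum of a $C_c^\infty$ function and finitely many terms of the form

$$g(y)\,\Theta(\varrho(y)),\qquad\varrho(y)=y_d-\varphi(y'),$$

each in its own orthonormal coordinates $y=(y',y_d)$. Here $g$ and $\varphi$ are smooth and compactly supported, and $\Theta=\mathbf 1_{(0,\infty)}$.

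Let $\Theta_0=\Theta*\vartheta$, where $\hat\vartheta$ is smooth, even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $\Theta_1(t)=\Theta_0(t)-\Theta_0(t/2)$ is a Schwartz function with Fourier support in $\{1/2\le|\tau|\le2\}$. In $L^2$,

$$g\,\Theta(\varrho)=g\,\Theta_0(\varrho)+\sum_{\mu=2,4,8,\dots}f_\mu,\qquad f_\mu=g\,\Theta_1(\mu\varrho),\qquad\|f_\mu\|\lesssim\mu^{-1/2}.$$

The smooth terms have coefficients in every $\ell^p$. We claim that, for $p=1/2$,

$$\|T_0f_\mu\|_p^p\lesssim\mu^{\frac{d-1}2-\frac{p(d+1)}4}. \tag{12}$$

**Step 3: scales far from $\mu$.** We have

$$\hat f_\mu(\xi)=\frac1{2\pi}\int\hat\Theta_1(\tau)\int g(y)\,e^{i(\mu\tau\varrho(y)-y\cdot\xi)}dy\,d\tau .$$

Since $|\nabla\varrho|\asymp1$, the gradient of the phase has size $\gtrsim\mu+|\xi|$ unless $C^{-1}\mu\le|\xi|\le C\mu$. Outside this range, integration by parts shows that $\hat f_\mu$ and its derivatives are $O((\mu+|\xi|)^{-M})$ for every $M$. By (10), the low-frequency window and the scales $\lambda\notin[\mu/(2C),2C\mu]$ contribute $O(1)$ to (12).

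**Step 4: scales comparable to $\mu$.** Take $\zeta\in C_c^\infty(\mathbb R^{d-1})$ whose integer translates sum to one. Split $f_\mu$ into the $O(\mu^{(d-1)/2})$ nonzero pieces

$$f_{\mu,z}(y)=f_\mu(y)\,\zeta(\sqrt\mu\,y'-z),\qquad z\in\mathbb Z^{d-1}.$$

Let $y_z$ be the point of $\{\varrho=0\}$ above $z/\sqrt\mu$. Let $n=\nabla\varrho(y_z)/|\nabla\varrho(y_z)|$ and $D=D_{\mu,n}$. Substitute $y=y_z+D^{-1}u$, and write $Ju=\sqrt\mu\,y'-z$. The map $J$ is linear and uniformly bounded, and $|u|\lesssim|u\cdot n|+|Ju|$. Taylor's formula gives

$$\mu\varrho(y)=|\nabla\varrho(y_z)|\,u\cdot n+\omega(Ju),$$

where $\omega$ and all its derivatives are uniformly bounded on the support of $\zeta$. The functions $F(u)=f_{\mu,z}(y_z+D^{-1}u)$ therefore form a bounded subset of the Schwartz space.

For $\lambda\asymp\mu$, put $\ell_\nu=1+\sqrt\mu\,\min_\pm|\nu\pm n|$. Then $\|D^{-1}A_{\lambda,\nu}\|\lesssim\ell_\nu$. On the support of $\chi_{\lambda,\nu}$, considering the component of $\xi$ orthogonal to $n$ gives $1+|D^{-1}\xi|\gtrsim\ell_\nu$. Apply (10) to $F(D\,\cdot)$ with $y_0=y_z$. Since $\det D=\mu^{(d+1)/2}$, we obtain, for every $M$,

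$$|\langle f_{\mu,z},\psi_{\lambda,\nu,k}\rangle|\le C_M\,\mu^{-\frac{d+1}4}\,\ell_\nu^{-M}\,(1+|k-A_{\lambda,\nu}y_z|)^{-M}.$$

The directions are $\lambda^{-1/2}$-separated, so $\sum_\nu\ell_\nu^{-Mp}\lesssim1$ for large $M$. Summing the $p$th powers over $k$, $\nu$, $z$ and the boundedly many $\lambda$ proves (12).

**Step 5: summation.** For $p=1/2$, the exponent in (12) is $(3d-5)/8>0$. Put $\Lambda=N^{2/(d-1)}$. Apply Stechkin's inequality to the smooth terms and the terms with $\mu\le\Lambda$, and bound the rest in $L^2$. This gives

$$e_N(T_0f)\lesssim N^{\frac12-\frac1p}\,\Lambda^{\frac{d-1}{2p}-\frac{d+1}4}+\sum_{\mu>\Lambda}\mu^{-1/2}\lesssim\Lambda^{-1/2}=N^{-1/(d-1)}.$$

The constants depend only on the number of charts, the size of the supports, and finitely many derivatives of the functions in Step 2. These can be bounded uniformly over $\mathcal B_d$. ∎

## Appendix E Proofs for Eigenvalue Learning

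*Proof of Proposition 3.2.* We have

$$\sum_i\min\{\theta_i^2,\sigma^2\}=\min_{N\ge0}\{e_N(\theta)^2+N\sigma^2\}.$$

Taking $N=D^\star$ gives the upper bound. If $N\ge D^\star$, the second term is at least $D^\star\sigma^2$. If $N<D^\star$, the first term is at least $e_{D^\star-1}(\theta)^2\ge(D^\star-1)\sigma^2$.

For the risk bound, suppose $\theta_i\ge0$; the other case is symmetric. On the event $\{\xi_i\le-1\}$, every $w_i\in[0,1]$ satisfies $w_iz_i\le(\theta_i-\sigma)_+$. The error in coordinate $i$ is then at least $\min\{\theta_i,\sigma\}$. The event has probability greater than $0.15$, and summing over $i$ completes the proof. ∎

*Proof of Theorem 5.1.* **Lower bound.** Let $N=\lfloor c'\sigma^{-2/(\bar\gamma+1)}\rfloor$ with $c'$ small. By Theorem 4.1(1), every basis admits $f\in\mathcal E^\gamma$ with $e_N(f,\Phi)^2>N\sigma^2$. Since $e_k^2/k$ is nonincreasing in $k$, this $f$ has $D^\star>N$. By Proposition 3.2, its risk is at least $0.15N\sigma^2$.

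**Upper bound.** In the basis of Theorem 4.1(2),

$$\sup_{f\in\mathcal E^\gamma}D^\star(\sigma^2;f,\Phi)\lesssim\sigma^{-2/(\bar\gamma+1)}\log(1/\sigma). \tag{13}$$

We first find polynomially many coordinates that contain all large coefficients. Let $P$ be the orthogonal projection onto the functions that are constant on the cells of an $m\times m$ grid. The edge meets $O(m)$ cells, so $\|f-Pf\|^2\lesssim1/m$ on $\mathcal E^\gamma$. Choose $m\asymp\sigma^{-2}$ so that $\|f-Pf\|\le\sigma/2$, and put

$$\mathcal I=\{i:\|P\phi_i\|>\sigma/4\}.$$

Since $\sum_i\|P\phi_i\|^2=m^2$, we have $|\mathcal I|\lesssim\sigma^{-6}$. Since $\|f\|\le2$, every $i\notin\mathcal I$ satisfies

$$|\theta_i|\le\|f-Pf\|+\|f\|\,\|P\phi_i\|\le\sigma .$$

Apply soft thresholding at level $\sigma\sqrt{2\log|\mathcal I|}$ on $\mathcal I$, and estimate the other coordinates by zero. This estimator has the form (2). By Theorem 1 of Donoho and Johnstone (1994), its risk on $\mathcal I$ is at most

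$$(2\log|\mathcal I|+1)\Bigl(\sigma^2+\sum_{i\in\mathcal I}\min\{\theta_i^2,\sigma^2\}\Bigr).$$

Its risk outside $\mathcal I$ equals $\sum_{i\notin\mathcal I}\min\{\theta_i^2,\sigma^2\}$. Proposition 3.2 and (13) give the stated bound. ∎
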